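\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.15in]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Cor}{\mathrm{Cor}}
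\newcommand{\Var}{\mathrm{Var}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tpin}{\theta_{\mathrm{pin}}}
\newcommand{\lmax}{\lambda_{\max}}

\title{Mixing of Glauber Dynamics under Worst-Case Pinnings\\ of the Low-Temperature SK Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large the external field $\theta$ of the Sherrington--Kirkpatrick model must be for Glauber dynamics to mix fast under every pinning. As the inverse temperature $\beta$ tends to infinity (after the system size $n$), there is a sharp threshold at $\tpin=\frac{4}{\sqrt\pi}\beta^2\sqrt{\log\beta}$. Above it, the smallest spectral gap of a pinned measure is asymptotic to $1-\tpin/\theta$, and the spectral independence constant to its inverse. Below it, some pinning mixes exponentially slowly and the spectral independence constant is of order $n$. Arguments that bound correlations uniformly over all pinnings therefore miss the Almeida--Thouless line by a factor of order $\beta$.

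In the same limit, we find the threshold for pinnings of at most $\alpha n$ spins, for every $\alpha$, among fields a constant factor or more above the Almeida--Thouless line. It interpolates between that line and $\tpin$.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

This paper is about the conditional distributions of the Sherrington--Kirkpatrick (SK) measure
\[
\nu(x)\propto\exp\left(\frac\beta2x^\top Wx+\theta\one^\top x\right),\qquad x\in\{\pm1\}^n.
\]
Here $W$ is a GOE matrix, with variance $1/n$ off the diagonal and $2/n$ on it. A \emph{pinning} is an assignment $\tau\in\{\pm1\}^{\cP}$ on a set $\cP\subsetneq[n]$, and $\nu_\tau$ is the conditional law of the remaining spins. Pinned measures are what one has to sample from once some spins have been observed. They are also the input to spectral independence~\cite{ALO} and to localization by pinnings~\cite{CE}, which deduce fast mixing from a bound on the correlation matrices of all $\nu_\tau$.

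At high temperature, pinnings are covered by criteria that hold for every external field. These reach $\beta<1/4$ in~\cite{EKZ}, $\beta<0.295$ in~\cite{AKV} and $\beta<1/2$ in~\cite{Wang}. At low temperature, Bandeira, El Alaoui and R\"odder~\cite{BER} showed that a large constant field $\theta$ bounds the correlations of all pinned measures, and so gives polynomial mixing of Glauber dynamics at every $\beta$. With the refinement in their Remark~3.3, the field they need is of order $\beta^2\sqrt{\log\beta}$. They ask whether fast mixing extends to the Almeida--Thouless (AT) line~\cite{AT}, which for large $\beta$ lies at $\theta=(1+o(1))\beta\sqrt{2\log\beta}$.

For the unpinned measure, other methods have since reached this scale. Kumar, Sarkar, Tian and Zhu~\cite{KSTZ} sample by annealing for $\theta\geq(2+o(1))\beta\sqrt{\log\beta}$. Paliy and Sohn~\cite{PS} prove $O(n\log n)$ mixing of Glauber dynamics for $\theta\geq C\beta\sqrt{\log\beta}$. See also~\cite{Li} for a different sampler above the AT line.

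These results leave open whether the extra factor $\beta$ in~\cite{BER} is lost in the estimates, or whether pinning really can destroy fast mixing deep inside the replica symmetric phase. We show that it can, and we locate the transition with its leading constant. The obstruction is a Curie--Weiss ferromagnet that sits inside $W$ and is normally frozen by the field. A suitable pinning cancels the field on it. We also determine how many spins have to be pinned for this to be possible. We are not aware of an earlier lower bound of this kind.

\textbf{Organization of the Paper:}
Section~\ref{sec:results} states the two theorems, Section~\ref{sec:strategy} outlines the proofs, and Section~\ref{sec:notation} fixes notation. Section~\ref{sec:soft} bounds the gap of a pinned measure in terms of the spins with small local field. Section~\ref{sec:blocks} constructs the worst pinnings. Section~\ref{sec:proofs} shows that the two bounds match, and Section~\ref{sec:open} lists open questions.

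\subsection{Main Results}\label{sec:results}

Let $\gap(\mu)$ be the spectral gap of Glauber dynamics for $\mu$ when each free spin is resampled at rate one, so that product measures have gap $1$. Let $\Cor(\mu)$ be the correlation matrix of the free spins. Define
\[
\gamma(\alpha)=\min_{\tau:\,|\cP|\leq\alpha n}\gap(\nu_\tau),\qquad
\kappa=\max_\tau\|\Cor(\nu_\tau)\|,\qquad
\tpin=\frac4{\sqrt\pi}\,\beta^2\sqrt{\log\beta}.
\]
The pinnings may depend on $W$, and $\kappa$ is the spectral independence constant of $\nu$. A gap bounded below gives mixing in total variation in $O(n^2)$ single-site updates from any start. An exponentially small gap gives exponential mixing time~\cite[Chapter~12]{LP}.

\begin{theorem}\label{thm:all}
For every $\eps\in(0,1)$ there is $\beta_0$ such that, for all fixed $\beta\geq\beta_0$ and $\theta\geq0$, the following hold with high probability as $n\to\infty$.
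\begin{enumerate}[label=(\alph*)]
\item If $\theta\geq(1+\eps)\tpin$, then
\[
(1-\eps)\left(1-\frac\tpin\theta\right)\leq\gamma(1)\leq\frac1\kappa\leq(1+\eps)\left(1-\frac\tpin\theta\right).
\]
\item If $\theta\leq(1-\eps)\tpin$, then $\gamma(1)\leq e^{-cn}$ and $\kappa\geq cn$, where $c>0$ does not depend on $n$.
\end{enumerate}
\end{theorem}

Thus the order $\beta^2\sqrt{\log\beta}$ in~\cite{BER} is the best possible for any proof that bounds all pinned correlation matrices.

The second theorem limits the number of pinned spins. Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. For $\alpha\in(0,1]$ put $I(\alpha)=\varphi(\Phi^{-1}(\min\{\alpha,\frac12\}))$, and let $b$ be the point of $[1,2]$ closest to $3+\log_\beta\alpha$. Define
\[
\theta_*(\alpha)=\beta\sqrt{\big(2b+32\beta^2I(\alpha)^2\big)\log\beta}.
\]

\begin{theorem}\label{thm:budget}
For every $\eps\in(0,1)$ there is $\beta_0$ such that, for all fixed $\beta\geq\beta_0$, $\theta\geq0$ and $\alpha\in(0,1]$, the following hold with high probability as $n\to\infty$.
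\begin{enumerate}[label=(\alph*)]
\item If $\theta\geq(1+\eps)\theta_*(\alpha)$, then $\gamma(\alpha)\geq\eps/3$.
\item If $(1+\eps)\beta\sqrt{2\log\beta}\leq\theta\leq(1-\eps)\theta_*(\alpha)$, then $\gamma(\alpha)\leq e^{-cn}$, where $c>0$ does not depend on $n$.
\end{enumerate}
\end{theorem}

Since $\beta_0$ does not depend on $\alpha$, the fraction $\alpha$ may shrink with $\beta$. For $\alpha\leq\beta^{-2}$, the threshold is asymptotic to the AT line, so the gap survives any $n/\beta^2$ pins at every field a constant factor above that line. At $\theta=\beta\sqrt{2a\log\beta}$ with $1<a\leq2$, the number of pins needed to trap the dynamics is $\beta^{a-3+o(1)}n$. For constant $\alpha$, the threshold is asymptotic to $\sqrt{2\pi}\,I(\alpha)\tpin$, which equals $\tpin$ once half of the spins may be pinned.

\subsection{Proof Strategy}\label{sec:strategy}

The value of $\tpin$ comes from two computations. First, among sets $\cS$ of small density $\delta$, the largest top eigenvalue of $\beta W_{\cS,\cS}$ is about $2\beta\sqrt{\delta\log(1/\delta)}$, and it is attained by a matrix close to a multiple of $\one\one^\top$. This Curie--Weiss interaction is critical at $\delta\approx1/(8\beta^2\log\beta)$. Second, the fields that the other spins can induce on $\cS$ approximately fill a Euclidean ball of radius $\beta\sqrt{2n/\pi}$. The external field on $\cS$ has norm $\theta\sqrt{\delta n}$, and at the critical density it lies in this ball when $\theta<\tpin$.

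If only $\alpha n$ spins can be flipped, the radius is $2\beta I(\alpha)\sqrt n$. One can then also choose $\cS$ among spins whose field is already low, which accounts for the term $b$ in $\theta_*$.

For the converse we must show that no pinning does better. Call a spin \emph{soft} if its local field is small. The two-replica argument of~\cite{BER} doubles the interaction on the disagreement set, so to obtain sharp constants we use the integrated Bakry--\'Emery method, following Wang~\cite{Wang}. It bounds the gap below by one minus the top eigenvalue of the interaction among the soft spins. We keep a second-derivative term that is discarded in~\cite{Wang}. Together with a drift condition, this term allows us to check the eigenvalue bound only near one reference configuration (Proposition~\ref{prop:criterion}). Drift towards a highly magnetized region is also used in~\cite{PS}. Our reference configuration is $\one$ at large fields, and comes from Bolthausen's iteration~\cite{Bolt} near the AT line.

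\subsection{Notation and Definitions}\label{sec:notation}

Let $J$ be $\beta W$ with its diagonal set to zero. For $x\in[-1,1]^n$, the energy and the vector of local fields are
\[
H(x)=\tfrac12x^\top Jx+\theta\one^\top x,\qquad g(x)=\theta\one+Jx.
\]
We write $x_\cS$ for a restriction, extended by zero when needed, and $\circ$ for the entrywise product. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\lmax$ of an empty matrix is $0$. The letter $C$ denotes universal constants. Set
\[
L=\log^2\beta,\qquad \cS(x)=\{i:|g_i(x)|\leq L\},\qquad Q_\alpha=\{u\in[0,1]^n:\|u\|_1\leq\alpha n\}.
\]
The elements of $\cS(x)$ are the soft spins. Let $\psi(\delta)=\delta\log(e/\delta)$ for $\delta\leq1$, and $\psi(\delta)=1$ otherwise. The function $I$ is concave, and $\alpha/3\leq I(\alpha)\leq C\alpha\sqrt{\log(e/\alpha)}$. We rescale the field and the number of pins as
\begin{equation}\label{eq:scaled}
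\Theta=\frac{\theta}{2\beta\sqrt{\log\beta}},\qquad A=\sqrt8\,\beta I(\alpha),\qquad\text{so that}\qquad\frac{\theta^2}{\theta_*(\alpha)^2}=\frac{\Theta^2}{b/2+A^2}.
\end{equation}
When $\alpha=1$ we have $\Theta/A=\theta/\tpin$.

If one of the theorems failed, it would fail at every term of a sequence of parameters $(\beta,\theta,\alpha)$ with $\beta\to\infty$. We therefore fix such a sequence and prove the conclusions for the late terms of a subsequence. In particular, we assume that $\Theta$, $A$, $\Theta/A$ and $b$ converge in $[0,\infty]$, and we put
\[
a=\lim2\Theta^2=\lim\frac{\theta^2}{2\beta^2\log\beta}.
\]
The symbols $\lim$, $o$, $O$ and $\asymp$ refer to this sequence. They stand for deterministic bounds that are uniform over the sets, configurations and pinnings in question. A statement containing them is asserted, for each late enough term, with high probability as $n\to\infty$. We write $o_n(1)$ for quantities that vanish as $n\to\infty$ at fixed parameters.

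\section{Soft Spins in High Overlap Distributions}\label{sec:soft}

We first prove a deterministic gap bound. We then collect the random matrix estimates needed to apply it to all pinnings at once.

\subsection{Gap Bounds based on Soft Spins}

In this subsection only, $\mu$ is any quadratic Gibbs measure on $\{\pm1\}^N$. Its external field is arbitrary, its local fields are $g_i(x)$, and its interaction $J$ has zero diagonal, with $\|J\|\leq K$ and $\max|J_{ij}|\leq\eta\leq\frac12$. Put $v_i=1-\tanh^2g_i$, $V=\mathrm{diag}(v_i)$, and
\[
J_x=V^{1/2}JV^{1/2},\qquad R_x=V^{1/2}(J\circ J)V^{1/2}.
\]
The row sums of $J\circ J$ are at most $K^2$, so $\|R_x\|\leq K^2$.

Let $\partial_if$ be half the difference of $f$ between $x_i=1$ and $x_i=-1$. The generator of the dynamics is $-\cL$, where $\cL=\sum_i\cL_i$ and $\cL_if=(x_i-\tanh g_i)\partial_if$. With $w_i=\sqrt{v_i}\,\partial_if$, set
\[
\cE(f)=\EE[f\cL f]=\sum_i\EE(\cL_if)^2=\EE\|w\|^2,\qquad\cH(f)=\sum_{i\neq j}\EE\big[v_iv_j(\partial_i\partial_jf)^2\big].
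\]
The gap is the infimum of $\cE(f)/\Var(f)$. Taking $f$ linear and using $\EE v_i\leq\Var(x_i)$ gives
\begin{equation}\label{eq:corgap}
\|\Cor(\mu)\|\leq1/\gap(\mu).
\end{equation}

The next lemma rests on a two-sided form of the two-spin estimate in~\cite[Lemma~3.4]{Wang}.

\begin{lemma}\label{lem:bochner}
There is a universal constant $C_0$ such that, for every $f$,
\[
\Big|\EE(\cL f)^2-\cE(f)-\cH(f)+\EE[w^\top J_xw]\Big|\leq C_0\Big(\EE\big[\|R_x\|\|w\|^2\big]+\eta\cH(f)+\eta K^2\cE(f)\Big).
\]
\end{lemma}

\begin{proof}
Fix $i\neq j$, condition on all other spins, and write $(x,y)$ for the two remaining ones. With $t=\tanh J_{ij}$ and some $p,q\in(-1,1)$, their law is
\[
\frac{(1+px)(1+qy)(1+txy)}{4(1+tpq)}.
\]
We have
\[
x-\tanh g_i=\frac{x(1-px)(1-txy)}{1+tpy},\qquad v_i=\frac{(1-p^2)(1-t^2)}{(1+tpy)^2},
\]
and symmetrically for $j$. Let $\omega_0=(1-p^2)(1-q^2)$. The law multiplied by $(x-\tanh g_i)(y-\tanh g_j)$ equals $\frac\omega4(xy-t)(1-tpy)(1-tqx)$, where $\omega=\omega_0(1+O(t))$ does not depend on $(x,y)$. In this proof $O(\cdot)$ hides universal constants. Writing $f=f_0+f_1x+f_2y+f_3xy$ and summing over $(x,y)$,
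\[
\EE[\cL_if\,\cL_jf]=\omega\big[(f_3-tpf_1)(f_3-tqf_2)-t(f_1-tpf_3)(f_2-tqf_3)\big].
\]
The law multiplied by $v_iv_j$ equals $\frac{\omega_0}4(1+px)(1+qy)(1+O(t))$. Hence both $\EE[\cL_if\,\cL_jf]$ and $\EE[v_iv_j(f_3^2-J_{ij}\partial_if\,\partial_jf)]$ have the form
\[
\omega_0\Big[f_3^2-tf_1f_2-tf_3(pf_1+qf_2)+O\big(|t|f_3^2+t^2(|f_1|+|f_3|)(|f_2|+|f_3|)\big)\Big].
\]
Now $f_3=\partial_i\partial_jf$, $|f_1|\leq|\partial_if|+|f_3|$, $|f_2|\leq|\partial_jf|+|f_3|$ and $\omega_0\leq Cv_iv_j$. By the AM--GM inequality, the two expectations differ by at most
\[
C\,\EE\Big[v_iv_j\Big(J_{ij}^2|\partial_if||\partial_jf|+|J_{ij}|(\partial_i\partial_jf)^2+|J_{ij}|^3\big((\partial_if)^2+(\partial_jf)^2\big)\Big)\Big].
\]
Average over the other spins and sum over $i\neq j$. The terms $i=j$ of $\EE(\cL f)^2$ add up to $\cE(f)$.
\end{proof}

If the dynamics drifts towards a Hamming ball, only the configurations near that ball matter.

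\begin{proposition}\label{prop:criterion}
Let $x^*\in\{\pm1\}^N$, let $d(x)$ be the Hamming distance to $x^*$, and let $r\geq\sqrt N$. Put $p_i(x)=\frac12(1-x_i^*\tanh g_i(x))$. If $\sum_ip_i(x)\leq d(x)/4$ whenever $d(x)\geq r$, then
\[
\gap(\mu)\geq1-\max_{d(x)\leq2r}\big(\lmax(J_x)+C_0\|R_x\|\big)-C_K\Big(\eta+\frac1r\Big),
\]
where $C_K$ depends only on $K$.
\end{proposition}

\begin{proof}
We start with a Lyapunov function argument, as in~\cite{BBCG}. Let $U=2^{d}$. Spin $i$ flips at rate $p_i$ if $x_i=x_i^*$, and at rate $1-p_i$ otherwise. So $\cL U/U\geq d/2-\sum_ip_i$, which is at least $r/4$ on $\{d\geq r\}$. For any function $\phi$, summing
\[
(\phi(x)-\phi(x'))^2\geq(U(x)-U(x'))\left(\frac{\phi(x)^2}{U(x)}-\frac{\phi(x')^2}{U(x')}\right)
\]
over the transitions of the chain gives $\cE(\phi)\geq\EE[\phi^2\cL U/U]$. Apply this to $\chi\phi$, where $\chi=\min\{1,(d/r-1)_+\}$. A flip changes $\chi$ by at most $1/r$, so $\cE(\chi\phi)\leq2\cE(\phi)+Nr^{-2}\EE\phi^2$. Therefore
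\begin{equation}\label{eq:hardy}
\EE[\phi^2;\,d>2r]\leq\frac8r\big(\cE(\phi)+\EE\phi^2\big).
\end{equation}

Since $J_x$ has zero trace, $\lmax(J_x)\geq0$. We may thus assume $\gap(\mu)\leq1$, and also $C_0\eta\leq\frac12$. Let $f$ be an eigenfunction for the gap with $\cE(f)=1$. Then $\EE(\cL f)^2=\gap(\mu)$, and Lemma~\ref{lem:bochner} gives
\begin{equation}\label{eq:eigen}
\gap(\mu)\geq1+\tfrac12\cH(f)-\EE\big[(\lmax(J_x)+C_0\|R_x\|)\|w\|^2\big]-C_0\eta K^2.
\end{equation}
In particular $\cH(f)\leq C_K$.

The function $w_i$ does not depend on $x_i$. Flipping $x_j$ multiplies $\sqrt{v_i}$ by a factor between $e^{-2|J_{ij}|}$ and $e^{2|J_{ij}|}$, so
\[
|\partial_jw_i|\leq C\sqrt{v_i}\big(|\partial_i\partial_jf|+|J_{ij}||\partial_if|\big).
\]
It follows that $\sum_i\cE(w_i)\leq C(\cH(f)+K^2)\leq C_K$. Applying~\eqref{eq:hardy} to each $w_i$ gives $\EE[\|w\|^2;\,d>2r]\leq C_K/r$. Inserting this in~\eqref{eq:eigen} completes the proof.
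\end{proof}

\subsection{Submatrices of the GOE}

Part (ii) of the next lemma limits how far a set can have both low fields and a large eigenvalue. Part (iii) describes the fields that flipped spins can induce on a set.

\begin{lemma}\label{lem:goe}
Fix $\alpha,\delta_0\in(0,1]$ and $s\in[0,1]$. With high probability, $\|W\|\leq3$, $\max|W_{ij}|\leq n^{-1/3}$ and $\|W\circ W-\one\one^\top/n\|\leq n^{-1/3}$. Moreover, every set $\cS$ of density $\delta=|\cS|/n\geq\delta_0$ satisfies the following.
\begin{enumerate}[label=(\roman*)]
\item $\|W_{\cS,\cS}\|\leq5\sqrt{\psi(\delta)}$.
\item $\displaystyle-s\,\frac{\one_\cS^\top W\one}{|\cS|}+\sqrt{1-s^2}\,\frac{\lmax(W_{\cS,\cS})}{\sqrt{2\delta}}\leq\sqrt{2\log(e/\delta)}+3$.
\item For every unit vector $\xi$ supported on $\cS$,
\[
\Big|\max_{u\in Q_\alpha}\xi^\top Wu-I(\alpha)\sqrt n\Big|\leq C\sqrt{\alpha\psi(\delta)n}.
\]
The same holds if the maximum is restricted to $u_\cS=0$.
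\end{enumerate}
\end{lemma}

\begin{proof}
The first three bounds follow from Gaussian tails and the norm bound for Wigner matrices. For the rest, let $k=|\cS|$ and $t=\sqrt{2n\psi(\delta)}+n^{1/4}$. There are at most $e^{n\psi(\delta)}$ sets of size $k$. Suppose we attach to each set a Lipschitz function of the standardized entries of $W$. By Gaussian concentration and a union bound, with high probability none of these functions exceeds its mean by more than $t$ times its Lipschitz constant.

For (i), the functions $\lmax(\pm W_{\cS,\cS})$ have mean at most $2\sqrt\delta$ and Lipschitz constant $\sqrt{2/n}$.

For (ii), the left side multiplied by $\sqrt k$ is the maximum, over unit vectors $\xi$ on $\cS$, of $-sZ+\sqrt{1-s^2}Z_\xi$, where $Z=\one_\cS^\top W\one/\sqrt k$ and $Z_\xi=\sqrt{n/2}\,\xi^\top W\xi$. We have $\Var Z=1+\delta$ and $\Var Z_\xi=1$, and $\Cov(Z,Z_\xi)$ is a positive multiple of $(\one^\top\xi)^2$. So the maximum is $\sqrt{1+\delta}$-Lipschitz. Its mean is at most $\sqrt{2k}$, and (ii) follows.

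For (iii) we use Gordon's two-sided form of Chevet's inequality (see~\cite[Section~11.2]{Ver}). It states that if $G$ is a standard Gaussian matrix with $k$ rows, $\Gamma$ is a standard Gaussian vector and $Q$ is bounded, then
\[
\EE\max_{\|\xi\|=1}\Big|\sup_{u\in Q}\xi^\top Gu-\EE\sup_{u\in Q}\Gamma^\top u\Big|\leq C\sqrt k\,\sup_{u\in Q}\|u\|.
\]
Take $G=\sqrt nW_{\cS,\cS^c}$ and $Q=\{u\in Q_\alpha:u_\cS=0\}$. Vectors in $Q_\alpha$ have norm at most $\sqrt{\alpha n}$, so the maximum over $\xi$ is $\sqrt{\alpha n}$-Lipschitz in $G$. The supremum of $\Gamma^\top u$ over $Q_\alpha$ selects the largest positive entries, and has mean $(I(\alpha)+o_n(1))n$. Imposing $u_\cS=0$ changes this mean by at most $\sqrt{\alpha nk}$. This proves the restricted version. The other version follows from (i), since $|\xi^\top Wu_\cS|\leq\|W_{\cS,\cS}\|\sqrt{\alpha n}$.
\end{proof}

We always take $\delta_0=\beta^{-3}$. Since $\|J-\beta W\|=o_n(1)$, we pass between $J$ and $\beta W$ without comment. For $\rho\geq\beta^{-2}$, part (i) implies
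\begin{equation}\label{eq:shift}
\|(Ju)_\cS\|\leq C\beta\sqrt{\rho\psi(\rho)n}\qquad\text{if }|\cS|\leq\rho n,\ \|u\|_1\leq\rho n,\ \|u\|_\infty\leq2.
\end{equation}
Indeed, such a $u$ is a convex combination of vectors in $\{0,\pm2\}^n$ with at most $\rho n$ nonzero entries.

We also use Gaussian conditioning, as in~\cite{Bolt}. Suppose that $Wu^1,\dots,Wu^j$ are revealed, where each $u^i$ is determined by the earlier answers. Let $\Pi$ be the projection onto the orthogonal complement of the $u^i$, and let $W'$ be an independent GOE matrix. Given the answers, $\Pi W\Pi$ has the law of $\Pi W'\Pi$. Hence
\begin{equation}\label{eq:fresh}
\widetilde W=\Pi W\Pi+W'-\Pi W'\Pi
\end{equation}
is a GOE matrix independent of the answers, and $W-\widetilde W$ has rank at most $2j$. If the only vector is $\one$, then $\Pi=\mathrm{Id}-\one\one^\top/n$, and $\|W-W'\|\leq6$ gives
\begin{equation}\label{eq:onequery}
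\|(W-\widetilde W)_{\cS,\cS}\|\leq18\sqrt{|\cS|/n}\qquad\text{for all }\cS.
\end{equation}

\subsection{Spin Alignment with a Reference Configuration}

For $x^*\in\{\pm1\}^n$, let $\cB(x)=\{i:x_i^*g_i(x)\leq L\}$ be the set of spins that are not firmly pushed towards $x^*$. We call $x^*$ an \emph{anchor at scale $\alpha$} if
\[
|\cB(x)|=o\big(\|x-x^*\|_1+\alpha n\big)\qquad\text{uniformly over }x\in[-1,1]^n.
\]
An anchor at one scale is an anchor at all larger scales.

\begin{corollary}\label{cor:sk}
Fix $\zeta\in(0,1]$ and $\Lambda\geq0$, and let $x^*$ be an anchor at scale $\alpha\geq\beta^{-2}$. Suppose that every $x\in\{\pm1\}^n$ within Hamming distance $(1+\zeta)\alpha n$ of $x^*$ satisfies
\[
|\cS(x)|=o(n/\beta^2)\qquad\text{and}\qquad\lmax(J_{\cS(x),\cS(x)})\leq\Lambda+o(1).
\]
Then $\gamma(\alpha)\geq1-\Lambda-o(1)$.
\end{corollary}

\begin{proof}
Take a pinning of at most $\alpha n$ spins, and apply Proposition~\ref{prop:criterion} to the free spins with $r=\zeta\alpha n/2$. Its last error term is $o_n(1)$. If $d(x)\geq r$, then $\|x-x^*\|_1+\alpha n=O(d(x))$, and so
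\[
\sum_ip_i(x)\leq|\cB(x)|+ne^{-2L}=o(d(x)).
\]
If $d(x)\leq2r$, the hypothesis applies to $x$. Outside $\cS(x)$ we have $\sqrt{v_i}\leq2e^{-L}$, so $\lmax(J_x)\leq\Lambda+o(1)+O(\beta e^{-L})$. The bound on $W\circ W$ gives $\|R_x\|\leq\frac{\beta^2}n\sum_iv_i+o_n(1)=o(1)$.
\end{proof}

\begin{lemma}\label{lem:ones}
If $a\geq2$, then $\one$ is an anchor at scale $\beta^{-3/2}$.
\end{lemma}

\begin{proof}
Let $\omega=\beta\log^{1/4}\beta$. If $g_i(x)\leq L$, then $g_i(\one)\leq2\omega$ or $|(J(x-\one))_i|\geq\omega$. The empirical law of $g(\one)$ converges to $\cN(\theta,\beta^2)$, so the first case occurs for at most $\beta^{-2+o(1)}n$ indices. The second occurs for at most $2\|J\|^2\|x-\one\|_1/\omega^2=o(\|x-\one\|_1)$ indices.
\end{proof}

Closer to the AT line we need a more accurate reference configuration.

\begin{lemma}\label{lem:tap}
Suppose $1<a\leq2$. There is $y\in\RR^n$, determined by $O(1)$ adaptively chosen products $Wu$, such that $x^*=\sign(y)$ has $o(n)$ negative entries and the following hold.
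\begin{enumerate}[label=(\roman*)]
\item $|\{i:|y_i|\leq\omega\}|=\omega\beta^{-1-a+o(1)}n$, uniformly for $1\leq\omega\leq2\beta\log^{1/4}\beta$.
\item If $x\in[-1,1]^n$, $\|x-x^*\|_1+\beta^{-2}n\leq\rho n$ and $|\cS|\leq\rho n$, then
\[
\|(g(x)-y)_\cS\|\leq C\beta\sqrt{\rho\psi(\rho)n}.
\]
\item $x^*$ is an anchor at scale $\beta^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q\in(0,1)$ solve $q=\EE\tanh^2Y$ with $Y\sim\cN(\theta,\beta^2q)$. Since $\PP(Y\leq\theta/2)=o(1)$, we have $q=1-o(1)$. The density of $Y$ is therefore $\beta^{-1-a+o(1)}$, uniformly within distance $2\beta\log^{1/4}\beta$ of the origin. It follows that
\[
1-q=\EE\cosh^{-2}Y=\beta^{-1-a+o(1)}.
\]
Run Bolthausen's iteration from $m^{-1}=0$ and $m^0=\sqrt q\,\one$:
\[
y^{t+1}=\theta\one+\beta Wm^t-\beta^2\big(1-\|m^t\|^2/n\big)m^{t-1},\qquad m^{t+1}=\tanh(y^{t+1}).
\]
State evolution~\cite{Bolt,JM} says that, for fixed $t$, the empirical law of the vectors $(y_i^1,\dots,y_i^t)$ converges in probability to that of a Gaussian vector $(Y_1,\dots,Y_t)$. Its means are $\theta$, and $\Cov(Y_{j+1},Y_{l+1})=\beta^2\EE[M_jM_l]$, where $M_0=\sqrt q$ and $M_j=\tanh Y_j$ for $j\geq1$. In particular, each $Y_j$ has the law of $Y$.

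If $Y,Y'$ are jointly Gaussian with the same law, the Hermite expansion of a smooth function $F$ gives $\EE(F(Y)-F(Y'))^2\leq\EE F'(Y)^2\,\EE(Y-Y')^2$. Hence
\[
\EE(M_{t+1}-M_t)^2\leq\beta^2(1-q)\,\EE(M_t-M_{t-1})^2.
\]
As $\beta^2(1-q)=\beta^{1-a+o(1)}$, the left side is at most $\beta^{-6}$ for some $t=O(1)$. Take $y=y^{t+1}$ and $m=m^t$. The convergence of the empirical law of $y$ gives (i) and the bound on negative entries. We also have
\[
\|g(m)-y\|_\infty\leq1,\qquad\|m-x^*\|_1\leq\big(\beta^{-3}+1-q+o_n(1)\big)n\leq\beta^{-2}n.
\]
Part (ii) now follows from~\eqref{eq:shift} with $u=x-m$, because $\beta^2\psi(\rho)\geq1$.

For (iii), put $\rho n=\|x-x^*\|_1+\beta^{-2}n$ and $\omega=\beta\sqrt{\psi(\rho)}\log^{1/4}\beta$. By (ii), only $o(\rho n)$ indices have $|g_i(x)-y_i|>\omega$. Every other index in $\cB(x)$ has $|y_i|\leq\omega+L$. By (i) and $\beta\sqrt\rho\geq1$, there are at most $\sqrt\rho\,\beta^{-a+o(1)}n\leq\rho\beta^{1-a+o(1)}n=o(\rho n)$ of these.
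\end{proof}

\section{Curie--Weiss Models inside the SK Model}\label{sec:blocks}

Fix $\lambda>0$. A \emph{block of strength $\lambda$} consists of a set $\cS$ of size $k\asymp n/(\beta^2\log\beta)$ and a configuration $\sigma\in\{\pm1\}^{\cS^c}$, extended by zero, such that
\[
\Big\|J_{\cS,\cS}-\frac\lambda k\one\one^\top\Big\|=o(1)\qquad\text{and}\qquad\|g(\sigma)_\cS\|=o(\sqrt k).
\]
For $z\in\{\pm1\}^\cS$ and $M=\one^\top z$, these conditions give
\begin{equation}\label{eq:cw}
H(\sigma+z)-H(\sigma)=\frac{\lambda M^2}{2k}+o(k).
\end{equation}
We first show what a block implies for the pinned measure, and then construct blocks.

\subsection{Correlations and Bottlenecks}

\begin{lemma}\label{lem:cw}
Let $(\cS,\sigma)$ be a block of strength $\lambda$.
\begin{enumerate}[label=(\alph*)]
\item If $\lambda<1$, then $\|\Cor(\nu_\sigma)\|\geq\frac1{1-\lambda}-o(1)$.
\item If $\lambda>1$, let $\cP=\{j\notin\cS:\sigma_jg_j(\sigma)\leq L\}$ and $\tau=\sigma_\cP$. Then $\gap(\nu_\tau)\leq e^{-ck}$ for some $c=c(\lambda)>0$.
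\end{enumerate}
\end{lemma}

\begin{proof}
The number of $z$ with $M=tk$ is $2^ke^{-k(\iota(t)+o_n(1))}$. The rate function satisfies $\iota(t)\geq t^2/2$, and $\iota(t)/t^2\to\frac12$ as $t\to0$.

(a) This count and~\eqref{eq:cw} give $\EE M^2=o(k^2)$ under $\nu_\sigma$. The local fields on $\cS$ are $g(\sigma)_\cS+J_{\cS,\cS}z$, and their norm is at most $\lambda|M|/\sqrt k+o(\sqrt k)$. Since $1-v_i\leq g_i^2$, we get $\EE\sum_{i\in\cS}(1-v_i)=o(k)$.

Apply Lemma~\ref{lem:bochner} to $f=M$. Here $\cH(M)=0$, $\cE(M)=(1-o(1))k$ and $\|R_x\|\leq\beta^2k/n+o_n(1)=o(1)$. Also $\EE[w^\top J_xw]=\EE[v^\top J_{\cS,\cS}v]=(\lambda+o(1))k$. Thus $\EE(\cL M)^2=(1-\lambda+o(1))k$. By Cauchy--Schwarz, $\cE(M)^2\leq\Var(M)\,\EE(\cL M)^2$. The claim follows from $\|\Cor(\nu_\sigma)\|\geq\Var(M)/k$.

(b) Write a configuration that agrees with $\tau$ as $x=\sigma+z-2\sigma_\cT$, with $\cT\subseteq(\cS\cup\cP)^c$. If $|\cT|\leq k$, then $J$ has norm $O(1)$ on $\cS\cup\cT$ by Lemma~\ref{lem:goe}(i). Expanding $H$ around $\sigma$,
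\[
H(x)-H(\sigma+z)\leq-2L|\cT|+O\big(\sqrt{k|\cT|}\big)\leq-L|\cT|+o(k).
\]
Give $x$ the weight $2^{-k}e^{H(x)-H(\sigma)}$, and let $\Omega_\pm=\{\pm M>0,\ |\cT|\leq k\}$. Taking $\cT=\emptyset$ shows that each of these sets has weight at least $e^{(c_\lambda-o(1))k}$, where $c_\lambda=\max_t(\lambda t^2/2-\iota(t))>0$.

A configuration can leave $\Omega_\pm$ in one step only if $|M|\leq2$ or $|\cT|=k$. Since $\sum_\cT e^{-L|\cT|/2}\leq\exp(ne^{-L/2})=e^{o(k)}$, such configurations have total weight at most
\[
e^{o(k)}\big(1+e^{(\lambda-L)k/2}\big)=e^{o(k)}.
\]
One of the disjoint sets $\Omega_\pm$ has probability at most $\frac12$. Its indicator function gives $\gap(\nu_\tau)\leq2ne^{-(c_\lambda-o(1))k}$.
\end{proof}

\subsection{Construction of the Pinnings}

The first step finds a principal submatrix that is almost of rank one. Submatrices of large average are well studied, see for example~\cite{BDN}. We combine the second moment method with concentration, as in~\cite{Frieze}.

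\begin{lemma}\label{lem:spike}
Fix $0<\delta<p\leq1$ with $\ell=\log(p/\delta)\geq3$. Let $\cC$ be a set of at least $pn$ indices, independent of $W$. With high probability, some $\cS\subseteq\cC$ of size $k=\lfloor\delta n\rfloor$ satisfies
\[
\Big\|W_{\cS,\cS}-\frac{2\sqrt{\delta\ell}}k\one\one^\top\Big\|\leq C\sqrt\delta\,\ell^{1/4}.
\]
\end{lemma}

\begin{proof}
Assume $|\cC|=N=\lceil pn\rceil$, and put $t=\sqrt{2k\log(N/k)}$. For $k$-subsets of $\cC$, let $Z_\cS=\sqrt{n/2}\,\one_\cS^\top W\one_\cS/k$. These variables are standard Gaussian, and two sets that share $j=\rho k$ elements have correlation $\rho^2$. Considering the sum of the two variables, and using $2\rho\leq1+\rho^2$,
\[
\PP(Z_\cS\geq t,\ Z_{\cS'}\geq t)\leq e^{-t^2/(1+\rho^2)}\leq e^{-t^2+\rho t^2/2}=e^{-t^2}(N/k)^j.
\]
The fraction of pairs that share $j$ elements is at most $\binom kj(k/N)^j$, and $\PP(Z_\cS\geq t)\geq e^{-t^2/2}/(Ct)$. The second moment method gives $\PP(\max Z_\cS\geq t)\geq2^{-k}/(Ct)^2\geq e^{-k}$ for large $n$. The maximum is $1$-Lipschitz, so its mean is at least $t-\sqrt{2k}$. With high probability it is at least $t-2\sqrt k$. There are at most $e^{t^2/2+k}$ sets, so with high probability it is also at most $t+2\sqrt k$.

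The remainder $E_\cS=W_{\cS,\cS}-\sqrt{2/n}\,Z_\cS\one\one^\top/k$ is independent of $Z_\cS$. Its norm has mean at most $C\sqrt\delta$ and is $\sqrt{2/n}$-Lipschitz. The expected number of sets with $Z_\cS\geq t-2\sqrt k$ is at most $e^{k+2t\sqrt k}\leq e^{4k\sqrt\ell}$. For large enough $C$, we have $\PP(\|E_\cS\|>C\sqrt\delta\,\ell^{1/4})\leq e^{-5k\sqrt\ell}$. So with high probability none of these sets has a large remainder, and the maximizer of $Z_\cS$ satisfies the claim.
\end{proof}

The second step cancels the field on $\cS$. We solve the linear relaxation and round it, using the vertex argument familiar from discrepancy theory.

\begin{lemma}\label{lem:round}
Let $|\cS|=k\asymp n/(\beta^2\log\beta)$, $\cR\subseteq\cS^c$, $\alpha'\in(0,1]$ and $h\in\RR^\cS$. Suppose that for every unit vector $\xi$ on $\cS$ there is $u\in Q_{\alpha'}$, supported on $\cR$, with $2\xi^\top Ju\geq\|h\|$. Then there is $\cF\subseteq\cR$ with
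\[
|\cF|\leq\alpha'n+k+1\qquad\text{and}\qquad\|h-2(J\one_\cF)_\cS\|=o(\sqrt k).
\]
\end{lemma}

\begin{proof}
By the separating hyperplane theorem, the polytope of $u\in Q_{\alpha'}$ supported on $\cR$ with $2(Ju)_\cS=h$ is nonempty. At a vertex, the set $\cT$ of non-integer coordinates has at most $k+1$ elements. Round these coordinates independently and without bias. The expected squared error is at most $\one_\cS^\top(J\circ J)\one_\cT\leq(\beta^2k/n+o_n(1))(k+1)=o(k)$.
\end{proof}

\begin{proposition}\label{prop:blocks}
In each of the following cases there is a block $(\cS,\sigma)$ of strength $\lambda$ such that $\sigma$ differs from $x^*$ in at most $(1-\zeta)\alpha n$ coordinates, for some fixed $\zeta>0$.
\begin{enumerate}[label=(\alph*)]
\item $x^*=\one$, $\lim A>0$, and for some fixed $s\in[0,1)$,
\[
\limsup\frac{\lambda|\Theta-s|}{A\sqrt{1-s^2}}<1.
\]
\item $1<a<2$, $x^*$ is given by Lemma~\ref{lem:tap}, $\lambda=2$, and $\alpha\geq\beta^{a-3+c}$ for some fixed $c>0$.
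\end{enumerate}
\end{proposition}

\begin{proof}
In both cases we choose $\cS$, and then apply Lemma~\ref{lem:round} with
\[
h=g(x^*_{\cS^c})_\cS,\qquad\cR=\{i\notin\cS:x_i^*=1\},\qquad\alpha'=(1-2\zeta)\alpha.
\]
The configuration $\sigma=x^*_{\cS^c}-2\one_\cF$ then has $\|g(\sigma)_\cS\|=o(\sqrt k)$. It differs from $x^*$ in at most $\alpha'n+2k+1$ coordinates. This suffices because $\beta^2\alpha\to\infty$ in both cases.

(a) Let $\cC=\{i:|(W\one)_i+2s\sqrt{\log\beta}|\leq1\}$, which has density $\beta^{-2s^2+o(1)}$. Take $\widetilde W$ from~\eqref{eq:fresh}, independent of $W\one$, and apply Lemma~\ref{lem:spike} to it with
\[
\delta=\frac{\lambda^2}{8(1-s^2)\beta^2\log\beta}.
\]
Then $\ell=(2-2s^2+o(1))\log\beta$, so $2\beta\sqrt{\delta\ell}=\lambda+o(1)$ and $\beta\sqrt\delta\,\ell^{1/4}=o(1)$. By~\eqref{eq:onequery}, the resulting set satisfies $\|J_{\cS,\cS}-\frac\lambda k\one\one^\top\|=o(1)$. Since $h=g(\one)_\cS-J_{\cS,\cS}\one$ and $\cS\subseteq\cC$,
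\[
\|h\|\leq\big(2\beta\sqrt{\log\beta}\,|\Theta-s|+2\beta\big)\sqrt k\leq\left(\frac{\lambda|\Theta-s|}{\sqrt{1-s^2}}+o(1)\right)\sqrt{\frac n2}.
\]
We have $\psi(\delta)=o(\alpha)$, and $I(\alpha')\geq(1-2\zeta)I(\alpha)$ by concavity. For each unit vector $\xi$ on $\cS$, Lemma~\ref{lem:goe}(iii) therefore gives $u\in Q_{\alpha'}$ supported on $\cR$ with
\[
2\xi^\top Ju\geq(1-2\zeta-o(1))A\sqrt{n/2}.
\]
For small $\zeta$, this exceeds $\|h\|$.

(b) Decrease $c$ so that $c<2-a$, and let $\omega=\beta^{a-1+c/2}$. By Lemma~\ref{lem:tap}(i), we can use $y$ alone to choose a set $\cC$ of $\lfloor\beta^{-2+c/3}n\rfloor$ indices with $|y_i|\leq\omega$, and to split it into $\lfloor\beta^{c/4}\rfloor$ nearly equal parts. Take $\widetilde W$ from~\eqref{eq:fresh}, independent of $y$. Apply Lemma~\ref{lem:spike} to $\widetilde W$ on every part, with $\delta=12/(c\beta^2\log\beta)$. Here $\ell=(c/12+o(1))\log\beta$, so every part contains a set $\cS$ with
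\[
\Big\|\beta\widetilde W_{\cS,\cS}-\frac2k\one\one^\top\Big\|=o(1).
\]

The matrix $(W-\widetilde W)_{\cC,\cC}$ has rank $O(1)$. By Lemma~\ref{lem:goe}(i) for $W$ and $\widetilde W$, its nuclear norm is at most $\beta^{-1+c/6+o(1)}$. The nuclear norms of its restrictions to the parts add up to at most this. On some part, therefore, $W-\widetilde W$ has norm at most $\beta^{-1-c/12+o(1)}=o(1/\beta)$. We take the set $\cS$ in that part.

Lemma~\ref{lem:tap}(ii) with $\rho=2\beta^{-2}$ gives
\[
\|h\|\leq\omega\sqrt k+\beta^{-1+o(1)}\sqrt n\leq\beta^{a-2+c/2+o(1)}\sqrt n.
\]
Now $|\cR^c|=o(n)$, $\|W\|\leq3$ and $I(1)>\frac13$. By Lemma~\ref{lem:goe}(iii) for $Q_1$, each unit vector $\xi$ on $\cS$ admits $u\in[0,1]^\cR$ with $\xi^\top Wu\geq\sqrt n/3$. Take $\zeta=\frac14$. Then $\alpha'u\in Q_{\alpha'}$, and
\[
2\xi^\top J(\alpha'u)\geq\alpha\beta\sqrt n/3\geq\beta^{a-2+c}\sqrt n/3\geq\|h\|.\qedhere
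\]
\end{proof}

\section{Proof of the Main Results}\label{sec:proofs}

\subsection{Soft Spins under a Worst-Case Pinning}

We now check the hypotheses of Corollary~\ref{cor:sk}, with constants that match Proposition~\ref{prop:blocks}.

\begin{proposition}\label{prop:gap}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $2<a\leq\infty$ and $\Lambda=\lim A/\sqrt{\Theta^2-1}$ is less than $1$, then $\gamma(\alpha)\geq1-\Lambda-o(1)$.
\item If $1<a\leq2$ and $\alpha\leq\beta^{a-3-c}$ for some fixed $c>0$, then $\gamma(\alpha)\geq1-o(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Replacing $\alpha$ by $\max\{\alpha,\beta^{-3/2}\}$ changes $A$ by $o(1)$ and can only decrease $\gamma$. So by Lemma~\ref{lem:ones} we may assume that $\one$ is an anchor at scale $\alpha$. Fix a small $\zeta>0$, and let $x=\one-2u$ be a configuration with at most $(1+\zeta)\alpha n$ negative spins. Consider any $\cS\subseteq\cS(x)$ of density
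\[
\delta=\frac{D^2}{8\beta^2\log\beta},\qquad\zeta\leq D\leq\frac1\zeta,
\]
and put
\[
\lambda=\lmax(J_{\cS,\cS}),\qquad Y=-\frac{\one_\cS^\top W\one}{2|\cS|\sqrt{\log\beta}}.
\]
In this notation, Lemma~\ref{lem:goe}(ii) reads
\begin{equation}\label{eq:tradeoff}
sY+\sqrt{1-s^2}\,\frac\lambda D\leq1+o(1).
\end{equation}

Next, average the inequality $g_i(x)\leq L$ over $\cS$ and divide by $2\beta\sqrt{\log\beta}$. Bound the term containing $u$ by Lemma~\ref{lem:goe}(iii), with $\xi=\one_\cS/\sqrt{|\cS|}$ and $\min\{1,(1+\zeta)\alpha\}$ in place of $\alpha$. By concavity of $I$, this gives
\[
\Theta\leq Y+(1+\zeta)\frac AD+O(\sqrt\alpha)+o(1).
\]
Since $\alpha\leq3I(\alpha)=O(\Theta/\beta)$, we obtain
\begin{equation}\label{eq:softness}
(1-o(1))\Theta\leq Y+(1+\zeta)\frac AD.
\end{equation}

First take $s=1$ in~\eqref{eq:tradeoff}. Together with~\eqref{eq:softness}, it gives $D\leq(2+o(1))A/(\Theta-1)$. This is at most a constant $D_1$ that does not depend on $\zeta$. If $\zeta<1/(2D_1)$, it follows that $\cS(x)$ has no subset with $D_1<D\leq2D_1$. Hence $\cS(x)$ itself has $D\leq D_1$, and $|\cS(x)|=o(n/\beta^2)$.

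Now let $\cS=\cS(x)$. If $D<\zeta$, then Lemma~\ref{lem:goe}(i), applied to a superset, gives $\lambda\leq C\zeta$. Otherwise take $s=1/\Theta$, multiply~\eqref{eq:softness} by $s$, and use~\eqref{eq:tradeoff}:
\[
1-o(1)\leq1-\sqrt{1-s^2}\,\frac\lambda D+(1+\zeta)\frac{sA}D.
\]
As $s/\sqrt{1-s^2}=1/\sqrt{\Theta^2-1}$, this says $\lambda\leq(1+\zeta)\Lambda+o(1)$. Corollary~\ref{cor:sk} gives $\gamma(\alpha)\geq1-\Lambda-C\zeta-o(1)$, and $\zeta$ is arbitrarily small.

(b) We may assume $c<a-1$ and $\alpha=\beta^{a-3-c}$, so that $\alpha\geq\beta^{-2}$. Use the anchor of Lemma~\ref{lem:tap}, and let $x$ be within Hamming distance $2\alpha n$ of it. Put $\omega=\beta^{a-1-c/2}$. By part (ii) of that lemma with $\rho=5\alpha$, the number of indices with $|g_i(x)-y_i|>\omega$ is at most
\[
C\beta^2\rho\psi(\rho)n/\omega^2=\beta^{-2-c+o(1)}n.
\]
All other soft spins have $|y_i|\leq\omega+L$, and by part (i) there are at most $\beta^{-2-c/2+o(1)}n$ of them. Lemma~\ref{lem:goe}(i) then shows that $J$ has norm $o(1)$ on $\cS(x)$. Corollary~\ref{cor:sk} applies with $\zeta=1$ and $\Lambda=0$.
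\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}

\begin{proof}
Here $\alpha=1$, so $A\to\infty$. Put $\Lambda=\lim\tpin/\theta=\lim A/\Theta\in[0,\infty]$. Proposition~\ref{prop:blocks}(a) with $s=0$ gives a block of any fixed strength $\lambda\in(0,\Lambda)$.

(a) We have $a=\infty$ and $\Lambda\leq1/(1+\eps)$. Proposition~\ref{prop:gap}(a) gives $\gamma(1)\geq1-\Lambda-o(1)$, and~\eqref{eq:corgap} gives $\gamma(1)\leq1/\kappa$. It remains to show $1/\kappa\leq1-\Lambda+o(1)$. If $\Lambda=0$, this holds because $\kappa\geq1$. Otherwise it follows from Lemma~\ref{lem:cw}(a) by letting $\lambda$ increase to $\Lambda$.

(b) Now $\Lambda>1$. By Lemma~\ref{lem:cw}(b), some pinning $\tau$ with at least $k$ free spins has $\gap(\nu_\tau)\leq e^{-ck}$. This proves the first claim.

For the second, we use the following fact from~\cite{CE}, recalled in the proof of~\cite[Lemma~3.1]{BER}. If a measure on $j$ spins has $\|\Cor\|\leq\kappa$, then revealing a uniformly chosen spin keeps, in expectation, at least a fraction $1-\kappa/j$ of the variance of any function.

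Let $N=\lceil\beta^{-3}n\rceil$, and assume $\kappa\leq N/2$, since otherwise we are done. Starting from $\nu_\tau$, reveal spins until $N$ are free. The remaining interaction has norm $o(1)$ by Lemma~\ref{lem:goe}(i). So the resulting measure has gap at least $\frac12$, by Proposition~\ref{prop:criterion} with $r=n$, where the drift condition is vacuous. Revealing spins does not increase the expected Dirichlet form. Therefore
\[
e^{-ck}\geq\gap(\nu_\tau)\geq\frac12\prod_{j=N+1}^n\Big(1-\frac\kappa j\Big)\geq\frac12e^{-6\kappa\log\beta}.
\]
Since $k$ is linear in $n$, so is this lower bound on $\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:budget}}

\begin{proof}
In both parts $a>1$. Note also that $\lim A>0$ implies $\alpha\geq\beta^{-1-o(1)}$, and hence $b\to2$.

(a) By~\eqref{eq:scaled}, the hypothesis is $\Theta^2\geq(1+\eps)^2(b/2+A^2)$. If $a\leq2$, then $\lim b<a$, so $\alpha\leq\beta^{b-3}\leq\beta^{a-3-c}$ for some $c>0$. Proposition~\ref{prop:gap}(b) applies.

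If $a>2$, we use Proposition~\ref{prop:gap}(a). When $A\to0$ we have $\Lambda=0$. Otherwise $b\to2$, and the hypothesis gives $\Lambda\leq1/(1+\eps)$. In every case $\gamma(\alpha)\geq\eps/(1+\eps)-o(1)\geq\eps/3$.

(b) The hypothesis gives $\Theta^2\leq(1-\eps)^2(b/2+A^2)$. Suppose first that $a<2$. Then $\lim b>a$. This follows from the hypothesis if $A\to0$, and from $b\to2$ otherwise. Hence $\alpha\geq\beta^{b-3}\geq\beta^{a-3+c}$ for some $c>0$, and Proposition~\ref{prop:blocks}(b) applies.

Suppose next that $a\geq2$. Then $A^2\geq\Theta^2/(1-\eps)^2-1$, so $\lim A>0$. If $a>2$, take $s=\lim1/\Theta$, for which
\[
\frac{|\Theta-s|}{\sqrt{1-s^2}}=(1+o(1))\sqrt{\Theta^2-1}\leq(1-\eps+o(1))A.
\]
If $a=2$, the left side tends to $\sqrt{(1-s)/(1+s)}$, which is smaller than $\lim A$ for $s$ close to $1$. In either case Proposition~\ref{prop:blocks}(a) applies with some $\lambda>1$.

We have found a block $(\cS,\sigma)$ of strength greater than $1$, where $\sigma$ differs from $x^*$ in at most $(1-\zeta)\alpha n$ coordinates. By Lemma~\ref{lem:ones} or Lemma~\ref{lem:tap}, $x^*$ is an anchor at scale $\alpha$. The set $\cP$ of Lemma~\ref{lem:cw}(b) is contained in $\{j:\sigma_j\neq x_j^*\}\cup\cB(\sigma)$, so
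\[
|\cP|\leq(1-\zeta)\alpha n+o(\alpha n)\leq\alpha n.
\]
That lemma gives $\gamma(\alpha)\leq e^{-ck}$, with $k$ linear in $n$.
\end{proof}

\section{Open Questions}\label{sec:open}

Our thresholds are sharp only as $\beta\to\infty$. In that limit, the extremal submatrices are of rank one to leading order. At a fixed $\beta$ the rest of their spectrum also contributes, and we do not know a formula for the exact threshold.

The bottlenecks we construct have two wells, so they need not obstruct other algorithms. It is natural to ask whether every pinned measure can be sampled in polynomial time for some $\theta$ well below $\tpin$. The computation in Section~\ref{sec:strategy} suggests the scale $\theta\asymp\beta^2$. Below that scale, a pinning should be able to cancel the field on a set of density larger than $\beta^{-2}$, where a typical submatrix is itself a low-temperature SK model.

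Finally, Lemma~\ref{lem:spike} gives no efficient way to find the set $\cS$. We do not know the largest field at which a slow pinning can be computed from $W$ in polynomial time.

\end{document}
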